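# Gradient Starvation: A Proof in One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient Starvation theorem of Pezeshki et al. concerns a linearized network with two coupled features, trained with cross-entropy. It states that strengthening the stronger feature lowers the learned response to the weaker one. The original proof uses a dual dynamical system, the Lambert W function and three successive approximations. We give a short proof that uses only the optimality condition and one-variable calculus. The two training margins solve the same scalar equation with proportional right-hand sides, and the theorem follows from the concavity of one function. Since nothing is approximated, the conclusion holds at the true optimum, for every positive weight decay and every coupling $0<\delta<1/\sqrt2$. This range is sharp.

## 1 Introduction

When Pavlov conditioned dogs on a strong and a weak stimulus presented together, he found that the weak one, later presented alone, produced little response [1]. The effect is known as overshadowing. Classifiers trained with cross-entropy show a similar effect, which Tachet et al. [2] named *Gradient Starvation* (GS). Once one feature accounts for the labels, little gradient is left for the others.

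Pezeshki, Kaba, Bengio, Courville, Precup and Lajoie [3] made this precise for linearized networks. Their main result [3, Thm. 2] is the inequality $\mathrm dz_2^*/\mathrm d(s_1^2)<0$, where $s_1$ is the strength of the dominant feature and $z_2^*$ is the trained response to the other feature.

Their proof passes to a Legendre dual and truncates the dual dynamics. It solves the uncoupled system with the Lambert W function, linearizes around that solution, and solves the resulting linear system. It then expands the answer in the coupling $\delta$ and differentiates the first-order term. We know of no other proof in the literature. Here we show that all of these steps can be dropped.

This note makes the following contributions:

- We separate the optimality condition into two scalar equations that share one parameter (Lemma 1).
- We prove the GS theorem by differentiating in that parameter, which also gives the exact range of couplings for which it holds (Thm. 1).
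- We check that the same proof covers the truncated system analyzed in [3] (Prop. 1).

We begin with an example, then state the results and discuss earlier work. The complete proof of the theorem is in App. B.1 and B.2, and it uses no result from [3].

## 2 Gradient Starvation: A worked example

Take two training examples and two features. The first feature enters the examples with weights $(0.8,\,0.6)$ and the second with weights $(-0.6,\,0.8)$, as in the toy experiment of [3, App. B]. Fix the second strength at $s_2=2$ and the weight decay at $\lambda=1$. If $m_1,m_2$ are the margins of the examples after training, the response to the second feature is $z_2^*=0.8\,m_2-0.6\,m_1$.

| $\kappa$ | $s_1^2$ | $m_1$ | $m_2$ | $z_2^*$ |
|---|---|---|---|---|
| 0 | 4 | 1.043 | 1.043 | 0.209 |
| 1 | 7.8 | 1.519 | 1.395 | 0.205 |
| 2.5 | 21.6 | 2.349 | 1.984 | 0.178 |
| 5 | 136 | 4.067 | 3.162 | 0.090 |

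*Table 1: Rounded optima, indexed by the parameter $\kappa$ of Lemma 1. The proofs do not use these values.*

As $s_1$ grows, both margins grow and the response to the second feature falls. The first feature pushes on the two examples in the ratio $0.8:0.6$. If the margins moved in exactly this ratio, $z_2^*$ would stay constant. However, the first example has the larger margin, where the loss is less curved, so it moves farther per unit of push. The proof below is this observation written in formulas.

## 3 Theoretical Results

We work in the setting of [3, Thm. 2]: a linearized network, binary labels and two coupled features.

### 3.1 Problem Setup and Definitions

A linearized network [4] with parameters $\theta$ has logits $\hat y=\Phi_0\theta$ on the training set, where $\Phi_0$ is a fixed matrix. Let $Y$ be the diagonal matrix of the labels $y_i\in\{-1,+1\}$, and let $m=Y\Phi_0\theta$ be the vector of margins. Training minimizes

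$$
\mathcal L(\theta)=\sum_i\log\big(1+e^{-m_i}\big)+\frac\lambda2\|\theta\|^2,\qquad \lambda>0. \tag{1}
$$

This function is smooth and strongly convex, so it has exactly one stationary point $\theta^*$.

**Definition 1 (Strengths, responses and starvation [3]).** Let $Y\Phi_0=USV^T$ be a singular value decomposition. Feature $j$ has *strength* $s_j=S_{jj}$, and the *response* to it is the $j$th entry of $z=U^Tm$. Write $z^*$ for the responses at $\theta^*$. Feature $i$ *starves* feature $j$ if $\mathrm dz_j^*/\mathrm d(s_i^2)<0$, with $U$, $V$, $\lambda$ and the other strengths held fixed.

The theorem concerns the two-dimensional coupling

$$
U=\begin{pmatrix}c&-\delta\\ \delta&c\end{pmatrix},\qquad c=\sqrt{1-\delta^2},\qquad\text{for which}\quad z_2=c\,m_2-\delta\,m_1. \tag{2}
$$

### 3.2 Training Optimum

From now on, $m$ denotes the margins at $\theta^*$. Let $g(t)=1/(1+e^t)$ be the negative derivative of the logistic loss, applied entrywise to vectors. Since $g'=-g(1-g)$ and $g''=g(1-g)(1-2g)$, we have

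$$
g>0\ \text{ and }\ g'<0\ \text{ on }\mathbb R,\qquad g''>0\ \text{ on }(0,\infty). \tag{3}
$$

The optimality condition couples the two margins, but only through one number.

**Lemma 1 (Separation).** *Let $\varphi(t)=\lambda t-s_2^2\,g(t)$. Under Eq. 2, the optimal margins satisfy*

$$
\varphi(m_1)=\kappa c,\qquad \varphi(m_2)=\kappa\delta,\qquad\text{where}\quad \kappa=(s_1^2-s_2^2)\big(c\,g(m_1)+\delta\,g(m_2)\big). \tag{4}
$$

The function $\varphi$ does not involve $s_1$. The strong feature therefore acts on the margins only through $\kappa$, and we can use $\kappa$ as the independent variable.

### 3.3 Gradient Starvation Regime

**Theorem 1 (Gradient Starvation Regime).** *Let $\lambda>0$ and $s_1>s_2>0$, and let $U$ be as in Eq. 2. If $0<\delta<1/\sqrt2$, then*

$$
\frac{\mathrm dz_2^*}{\mathrm d(s_1^2)}<0 .
$$

*The derivative is zero if $\delta=1/\sqrt2$, and positive if $1/\sqrt2<\delta<1$.*

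In [3], $\delta$ is a small positive parameter, so Thm. 1 contains their theorem and shows how small $\delta$ has to be. The degenerate cases we exclude admit no strict inequality:

- If $\lambda=0$ and both strengths are positive, the loss has no stationary point.
- If $s_2=0$, then $z_2$ is identically zero.
- If $\delta\in\{0,1\}$, Eq. 4 gives $z_2^*=\pm\varphi^{-1}(0)$, which does not depend on $s_1$.

### 3.4 Truncated Dynamics

Thm. 1 is about the true optimum, as Definition 1 requires. The calculation in [3] is carried out for a truncation of the dual dynamics, intended for $\lambda\ll s_j^2$. Its fixed point $\alpha\in(0,1)^2$ and responses $\tilde z$ are defined by [3, Eqs. 10–11]

$$
-\log\alpha-\alpha=\lambda^{-1}US^2U^T\alpha,\qquad \tilde z=\lambda^{-1}S^2U^T\alpha. \tag{5}
$$

The truncation only replaces $g$ by another function satisfying Eq. 3, so this reading of the theorem is covered too.

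**Proposition 1.** *For $\lambda>0$, $s_1>s_2>0$ and $0<\delta<1$, Eq. 5 has exactly one solution, and Thm. 1 holds with $\tilde z_2$ in place of $z_2^*$.*

## 4 Related Work and Discussion

**On Gradient Starvation.** The term is due to [2]. The model, the definitions and the small-coupling inequality are due to [3], which is the closest work to ours. We add the short proof, its validity without truncation, and the threshold $1/\sqrt2$. In particular, the toy experiment of [3] uses $\delta=0.6$, which is not small but lies in the range of Thm. 1.

**On shortcuts and margins.** Puli et al. [5] explain shortcut learning by the max-margin bias of cross-entropy, and they point out that their linear example lies outside the regime of [3]. They also read Spectral Decoupling, the remedy proposed in [3], as encouraging uniform margins. Our proof fits this view, since the derivative in Eq. 8 below vanishes exactly when the two margins are equal.

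**On the ingredients of the proof.** Eq. 6 below is the standard stationarity condition of kernel logistic regression [6]. It is also the fixed-point equation of the untruncated dual system in [3]. Reducing a rank-one modification of a diagonal problem to a scalar equation is a classical device for eigenvalue problems [7]. Up to scaling, $\varphi^{-1}$ is the proximal map of the logistic loss, familiar from high-dimensional logistic regression (e.g. [8]). We need no theorem from these works.

## 5 Conclusion

We proved the GS theorem by writing the training optimum as a function of one scalar. The stronger feature raises both margins, and it raises the larger one disproportionately because the loss is less curved there. This lowers the response to the weaker feature. Like the original, the theorem concerns one coupled pair of features in a linearized network, and we make no claim about arbitrary couplings among many features.

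## A Further discussions

These remarks use the equations of App. B. The proofs do not depend on them.

**On couplings beyond the threshold.** Multiplying Eq. 6 by $U^T$ gives $\lambda z_2^*=s_2^2\big(c\,g(m_2)-\delta\,g(m_1)\big)$. Since $m_1-m_2$ has the sign of $c-\delta$, and $g$ is positive and decreasing, $z_2^*$ also has the sign of $c-\delta$. For $1/\sqrt2<\delta<1$ the response is thus negative and increasing. The inequality of Definition 1 fails there, although $|z_2^*|$ still shrinks.

**On blocks of features.** Suppose a larger orthogonal $U$ is block diagonal after reordering its rows and columns, with Eq. 2 as one block. Then Eq. 6 splits along the blocks, and the proof applies unchanged to that pair of features. This covers every coupled pair in $U=\begin{pmatrix}cI&-\delta I\\ \delta I&cI\end{pmatrix}$.

## B Proofs of the Lemma, Theorem and Proposition

### B.1 Lemma 1 Separation

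*Proof.* The condition $\nabla\mathcal L(\theta^*)=0$ reads $\lambda\theta^*=(Y\Phi_0)^Tg(m)$. Multiplying by $Y\Phi_0$ gives

$$
\lambda m=US^2U^Tg(m). \tag{6}
$$

Let $u=(c,\delta)^T$ be the first column of $U$. Since $U$ is orthogonal, $US^2U^T=s_2^2I+(s_1^2-s_2^2)\,uu^T$. Hence Eq. 6 is equivalent to

$$
\lambda m-s_2^2\,g(m)=(s_1^2-s_2^2)\big(u^Tg(m)\big)\,u,
$$

whose two coordinates are Eq. 4. ∎

### B.2 Thm. 1 Gradient Starvation Regime

**Theorem (restated).** *For $\lambda>0$, $s_1>s_2>0$ and $0<\delta<1$, the derivative $\mathrm dz_2^*/\mathrm d(s_1^2)$ exists and has the sign of $\delta-c$.*

*Proof.* By Eq. 3, $\varphi'>\lambda$ everywhere, $\varphi(0)<0$, and $\varphi'$ is strictly decreasing on $(0,\infty)$. In particular, $\varphi$ has a smooth increasing inverse on $\mathbb R$. In Eq. 4 we have $\kappa>0$, so

$$
m_1=\varphi^{-1}(\kappa c)\qquad\text{and}\qquad m_2=\varphi^{-1}(\kappa\delta)
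$$

are positive, smooth, increasing functions of $\kappa$.

The last part of Eq. 4 now expresses $s_1^2$ as a function of $\kappa>0$:

$$
s_1^2=s_2^2+\frac{\kappa}{c\,g(m_1)+\delta\,g(m_2)}. \tag{7}
$$

The denominator is positive and decreasing in $\kappa$, so this function has a positive derivative. Inverting it shows that $\kappa$ is differentiable in $s_1^2$, with $\mathrm d\kappa/\mathrm d(s_1^2)>0$.

It remains to differentiate $z_2^*=c\,\varphi^{-1}(\kappa\delta)-\delta\,\varphi^{-1}(\kappa c)$:

$$
\frac{\mathrm dz_2^*}{\mathrm d\kappa}=c\,\delta\left(\frac1{\varphi'(m_2)}-\frac1{\varphi'(m_1)}\right). \tag{8}
$$

If $\delta<c$, then $0<m_2<m_1$. Hence $\varphi'(m_2)>\varphi'(m_1)>0$, and Eq. 8 is negative. If $\delta=c$, the margins are equal and Eq. 8 is zero. If $\delta>c$, their order is reversed and Eq. 8 is positive. The chain rule completes the proof. ∎

### B.3 Prop. 1 Truncated Dynamics

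*Proof.* Let $\tilde g:\mathbb R\to(0,\infty)$ be the inverse of the decreasing bijection $a\mapsto-\log a-a$. Then

$$
\tilde g'=-\frac{\tilde g}{1+\tilde g}<0,\qquad \tilde g''=\frac{\tilde g}{(1+\tilde g)^3}>0,
$$

so $\tilde g$ satisfies Eq. 3. The substitution $\alpha=\tilde g(m)$ turns Eq. 5 into $\lambda m=US^2U^T\tilde g(m)$ and $\tilde z=U^Tm$. The first of these is Eq. 6 with $\tilde g$ in place of $g$. From Eq. 6 onward, B.1 and B.2 use only the smoothness of $g$ and Eq. 3, so they apply verbatim.

They also show that the solutions correspond exactly to the values $\kappa>0$ satisfying Eq. 7. The right-hand side of Eq. 7 increases strictly and continuously from $s_2^2$ at $\kappa=0$, and it is unbounded because its denominator decreases. There is therefore exactly one such $\kappa$. Finally, $m_i>0$ gives $0<\alpha_i<\tilde g(0)<\tilde g(-1)=1$. ∎
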